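# Essential Ranges of Second-Order Approximations in Optimality Conditions for Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Tuan used approximations and second-order tangent sets to give sufficient conditions for local firm efficiency when the decision space is finite dimensional. We prove a condition which contains theirs and holds in all normed spaces. The feasible set and the convex ordering cone are arbitrary, and the objective needs only a second-order approximation with asymptotically compact bilinear part. We also strengthen their parabolic necessary conditions for finitely many continuous objectives, convex approximations with suitable compactness, and "thick" feasible sets. Here the cone may have empty interior. For finitely many twice differentiable objectives on a Hilbert space, and thick sets satisfying a regularity condition, we obtain a necessary and sufficient multiplier rule with the exact modulus.

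**Key Words.** Second-order approximations, firm efficiency, essential range, Legendre forms, optimality conditions.

**AMS Classification.** 90C29, 90C46, 49K27.

## 1. Introduction

Let $f:X\to Y$ be a mapping between real normed spaces, let $C\subseteq Y$ be a convex cone containing $0$, and let $x_0\in S\subseteq X$. We study second-order conditions at $x_0$ for the problem

$$\text{Min } f(x),\ \text{s.t. } x\in S. \tag{1.1}$$

Khanh and Tuan [1] treated (1.1) with the approximations of [2, 3], which exist even for discontinuous mappings, and the second-order tangent sets of [4, 5]. Their necessary conditions [1, Theorems 4.1, 4.10] hold in normed spaces. The matching sufficient conditions [1, Theorems 4.7, 4.13] require $X=\mathbb R^m$ and are false without it (Example 4.8). Later refinements for nonconvex sets, such as [6, 7], concern smooth scalar problems in finite dimensions.

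In infinite dimensions, the classical theory relies on Legendre forms [8]. Gfrerer [9] treats smooth vector problems with convex constraint sets, and Ioffe [10] assumes that the constraint set is well approximated by its tangent sets. The closest work for arbitrary sets is that of Christof and Wachsmuth [11]. Their objective is scalar and has a second-order expansion with weak* lower semicontinuous quadratic part, and they impose a nondegeneracy condition.

We attach a mean and a variance to a sequence of feasible directions. Along the sequence, a quadratic mapping tends to its value at the mean plus the variance times a point of its essential range. This leads to three results.

1. Theorem 4.6 is a sufficient condition for arbitrary $X,Y,S,C$. It needs only asymptotic compactness of the bilinear part of the approximation, and it contains [1, Theorems 4.7, 4.13].
2. Theorem 4.2 is a necessary condition. It assumes $\dim Y<\infty$, $f$ continuous, $S$ thick, and convex approximations with suitable compactness. One multiplier and one element of the approximation satisfy the parabolic inequality and also make the scalarized form essentially nonnegative. The cone may have empty interior, provided it is not a subspace.
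3. Theorem 4.11 treats differentiable $f$ under such assumptions, with a compact approximation, $X$ Hilbert and a regularity condition. Its necessary and sufficient conditions differ only by "some" versus "every" element of the approximation. They coincide for twice differentiable $f$, so the Legendre property of multipliers becomes a conclusion.

Several ingredients are known. Our curvature sets are vector analogues of the curvature functional of [11]. The nondegeneracy condition there couples the curvature and the Hessian, so our results do not contain all of [11]. Selecting multipliers by quadratic variations in subspaces of finite codimension goes back to Milyutin [12] and Arutyunov [13, 14]. For smooth data they obtain finite index, which is stronger than essential nonnegativity, and the necessity of Legendre multipliers in smooth polyhedral problems is implicit there. Fixed point arguments for convex set-valued first derivatives are due to Halkin [15]. Convexity of the joint essential numerical range in Hilbert space is due to Li and Poon [16].

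Section 2 collects the tools. Section 3 is a short account of the first order, and Section 4 contains the main results.

We write $B_X(x,r)$ for an open ball, $d$ for distance, $C^*$ for the positive polar cone and $\operatorname{ri}C$ for the relative interior. The family of closed subspaces of $X$ of finite codimension is $\mathcal L$. Linear and bilinear mappings are continuous and carry the operator norm. In all proofs we take $x_0=0$ and $f(x_0)=0$.

## 2. Preliminaries

**Definition 2.1** [2, 3]. Let $A$ and $B$ be nonempty sets of linear mappings $X\to Y$ and bilinear mappings $X\times X\to Y$, respectively. Then $A$ is a *first-order approximation* of $f$ at $x_0$ if
$$d\big(f(x_0+h)-f(x_0),Ah\big)=o(\|h\|).$$
The pair $(A,B)$ is a *second-order approximation* if, in addition,
$$d\big(f(x_0+h)-f(x_0),Ah+B(h,h)\big)=o(\|h\|^2).$$

The recession cone $B_\infty$ consists of the limits of $\tau_nN_n$ with $N_n\in B$ and $\tau_n\to0^+$. The set $B$ is *asymptotically compact* if its bounded sequences have convergent subsequences, and so has $N_n/\|N_n\|$ whenever $N_n\in B$ and $\|N_n\|\to\infty$. The same terms apply to $A$. For such $B$, the set
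$$\widehat B=\operatorname{cl}\{(1,N)/(1+\|N\|):N\in B\}$$
is compact. If $(\tau,N)\in\widehat B$, then either $\tau>0$ and $N/\tau\in\operatorname{cl}B$, or $\tau=0$ and $N\in B_\infty\setminus\{0\}$.

**Definition 2.2.** Let $T(S,x_0)$ be the contingent cone.

(i) $w\in T^2(S,x_0,v)$ if $x_0+t_nv+\frac12t_n^2w_n\in S$ for some $t_n\to0^+$ and $w_n\to w$. If every sequence $t_n\to0^+$ can be used, then $w\in T^{2,i}(S,x_0,v)$.

(ii) $w\in T''(S,x_0,v)$ if $x_0+t_nv+\frac12t_nr_nw_n\in S$ for some $t_n,r_n\to0^+$ with $t_n/r_n\to0$ and some $w_n\to w$.

**Definition 2.3.** The *essential range* of a bilinear mapping $N$ is
$$W(N)=\bigcap_{L\in\mathcal L}w^*\text{-}\operatorname{cl}\{N(k,k):k\in L,\ \|k\|=1\}\subseteq Y^{**}.$$
For a scalar form $b$, put
$$\lambda_e(b)=\sup_{L\in\mathcal L}\ \inf\{b(k,k):k\in L,\ \|k\|=1\}.$$
If $\dim X<\infty$, then $W(N)=\emptyset$ and $\lambda_e=+\infty$. We agree that $0\cdot W(N)=\{0\}$ and $0\cdot\infty=0$.

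In a Hilbert space, $\lambda_e(b)>0$ is the Legendre property. We call $b$ *essentially nonnegative* if $\lambda_e(b)\ge0$. When $\dim X=\infty$, the sets in the above intersection are nonempty, weak* compact and directed downward. Hence
$$\lambda_e(c^*N)=\min_{e\in W(N)}\langle c^*,e\rangle\qquad(c^*\in Y^*). \tag{2.1}$$

For $v\in X^{**}$, define $N(v,v)\in Y^{**}$ by the Aron–Berner formula [17]
$$\langle y^*,N(v,v)\rangle=\big\langle v,\ x\mapsto\langle v,b(x,\cdot)\rangle\big\rangle,$$
where $b$ is the symmetric part of $y^*N$. For $v\in X$ this is the usual value. For $\delta\ge0$, put
$$N[v,\delta]=N(v,v)+\delta W(N).$$

**Definition 2.4.** The *mean* and *variance* of a bounded sequence $(h_n)$ along a free ultrafilter $\mathcal U$ on $\mathbb N$ are
$$v=w^*\text{-}\lim_{\mathcal U}h_n\in X^{**},\qquad \delta=\tfrac12\lim_{m,\mathcal U}\lim_{n,\mathcal U}\|h_n-h_m\|^2.$$

In finite dimensions $\delta=0$. In a Hilbert space $\delta=\lim_{\mathcal U}\|h_n\|^2-\|v\|^2$. In every space, $(v,\delta)=(0,0)$ if and only if $\lim_{\mathcal U}\|h_n\|=0$, because $v=0$ implies $\|h_m\|\le\lim_{n,\mathcal U}\|h_n-h_m\|$.

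**Proposition 2.5.** *For every bilinear $N$, one has $w^*\text{-}\lim_{\mathcal U}N(h_n,h_n)\in N[v,\delta]$.*

*Proof.* Call the limit $z$ and put $k_{mn}=h_n-h_m$. For $y^*$ and $b$ as above,
$$\lim_m\lim_n b(h_m,h_n)=\langle y^*,N(v,v)\rangle.$$
Expanding the square, we see that the iterated weak* limit of $N(k_{mn},k_{mn})$ is $2z-2N(v,v)$. If $\delta=0$, this limit is zero. If $\delta>0$, it is $2\delta e$, where $e$ is the iterated limit of $N(k_{mn},k_{mn})/\|k_{mn}\|^2$.

Let $L\in\mathcal L$. The images of $h_n$ in the finite-dimensional space $X/L$ converge along $\mathcal U$, so $d(k_{mn},L)$ has iterated limit zero. Thus $k_{mn}/\|k_{mn}\|$ can be replaced by unit vectors of $L$ without changing $e$. Hence $e\in W(N)$. □

**Proposition 2.6** (cf. [12, 16]). *If $\dim Y<\infty$, then $(0,\infty)W(N)$ is convex. If also $X$ is a Hilbert space, then $W(N)$ is convex.*

*Proof.* Take $e,e'\in W(N)$, $\rho\in(0,1)$, $L\in\mathcal L$ and $\varepsilon>0$. Choose a unit vector $k\in L$ with $\|N(k,k)-e\|<\varepsilon$ and a functional $x^*$ norming $k$. Then choose a unit vector
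$$k'\in L\cap\ker x^*\cap\ker N(k,\cdot)\cap\ker N(\cdot,k)$$
with $\|N(k',k')-e'\|<\varepsilon$. The vector $u=\sqrt\rho\,k+\sqrt{1-\rho}\,k'\in L$ satisfies $\rho\le\|u\|^2\le2$ and
$$\|N(u,u)-\rho e-(1-\rho)e'\|<\varepsilon.$$
Let $\theta$ be a cluster point of $\|u\|^2$ as $L$ decreases and $\varepsilon\to0$. Then $\rho e+(1-\rho)e'\in\theta W(N)$. In a Hilbert space $k\perp k'$, so $\theta=1$. □

**Definition 2.7.** The set $S$ is *thick* at $x_0$ if, for some $r>0$, every point of $S\cap B_X(x_0,r)$ is a limit of points $x$ satisfying
$$x+(L\cap B_X(0,r))\subseteq S\quad\text{for some }L\in\mathcal L\text{ depending on }x. \tag{2.2}$$

**Remark 2.8.** The following sets are thick.

(i) Every $S$ with $S+L=S$ for some $L\in\mathcal L$. This includes all subsets of finite-dimensional spaces.

(ii) Every $S=J^{-1}(D)$ with $J$ compact linear and $S\subseteq\operatorname{cl}J^{-1}(\operatorname{int}D)$, as for state constraints with a Slater point. Indeed, a compact operator has arbitrarily small norm on suitable members of $\mathcal L$.

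## 3. First-order optimality conditions for problem (1.1)

**Definition 3.1.** In the following, $x$ ranges over the points of $S$ near $x_0$.

(i) $x_0$ is *locally weakly efficient* if $f(x)-f(x_0)\notin-\operatorname{int}C$. For $\dim Y<\infty$, it is *locally relatively weakly efficient* if $f(x)-f(x_0)\notin-\operatorname{ri}C$.

(ii) $x_0$ is *locally firm efficient of order $m$*, written $x_0\in\mathrm{LFE}(m,f,S)$, if $d(f(x)-f(x_0),-C)\ge\alpha\|x-x_0\|^m$ for some $\alpha>0$.

If $C$ is not a subspace, then $\operatorname{ri}C\cap(-C)=\emptyset$, so local Pareto efficient points are locally relatively weakly efficient.

Let $T_*(S,x_0)$ be the set of means of sequences $(x_n-x_0)/\|x_n-x_0\|$ with $x_n\in S\setminus\{x_0\}$ and $x_n\to x_0$. It may contain $0$. The next theorem is a routine adaptation of [1, Theorems 3.3, 3.4].

**Theorem 3.2.** *Let $A$ be an asymptotically compact first-order approximation of $f$ at $x_0$, and put $A'=\operatorname{cl}A\cup(A_\infty\setminus\{0\})$.*

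(i) *If $\dim Y<\infty$ and $x_0$ is locally weakly efficient, then each $v\in T_*(S,x_0)$ admits $M\in A'$ with $M^{**}v\notin-\operatorname{int}C$.*

(ii) *If $M^{**}v\notin-w^*\text{-}\operatorname{cl}C$ for all $v\in T_*(S,x_0)$ and $M\in A'$, then $x_0\in\mathrm{LFE}(1,f,S)$.*

*Proof.* Let $x_n$ generate $v$. Write $f(x_n)=M_nx_n+o(\|x_n\|)$ with $M_n\in A$, and put $\tau_n=1/(1+\|M_n\|)$. Along the ultrafilter, $\tau_nM_n$ converges in norm to a positive multiple of some $M\in A'$. So $\tau_nf(x_n)/\|x_n\|$ converges weak* to the same multiple of $M^{**}v$. This gives (i). If $x_0\notin\mathrm{LFE}(1,f,S)$, apply the same argument to a sequence with $d(f(x_n),-C)=o(\|x_n\|)$ to contradict the hypothesis of (ii). □

## 4. Second-order optimality conditions for problem (1.1)

**Definition 4.1.** Consider $t_n\to0^+$, $M_n\in A$, $c_n\in C$ and a bounded sequence $(h_n)$ such that
$$x_0+t_nh_n\in S,\qquad d(0,Ah_n+C)\to0.$$
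Let $v,\delta$ be the mean and variance of $(h_n)$ along some $\mathcal U$, and put
$$y_n=(t_nM_nh_n+c_n)/t_n^2.$$

(i) The *curvature set* $K^2$ consists of the triples $(v,\delta,y)$ so obtained with $(y_n)$ bounded and $y=w^*\text{-}\lim_{\mathcal U}y_n\in Y^{**}$.

(ii) The *asymptotic curvature set* $K''$ is defined in the same way with $\tau_ny_n$ in place of $y_n$, for some $\tau_n\to0^+$.

A triple is *nontrivial* if $(v,\delta)\ne(0,0)$.

These sets depend only on $S,x_0,A$ and $C$. In (i), the requirement $d(0,Ah_n+C)\to0$ follows from the boundedness of $(y_n)$.

### 4(a). Nondifferentiable case

**Theorem 4.2.** *Assume that $\dim Y<\infty$, $C$ is not a subspace, $S$ is thick at $x_0$, $f$ is continuous near $x_0$, and $x_0$ is locally relatively weakly efficient. Let $(A,B)$ be a second-order approximation of $f$ at $x_0$ with $A,B$ convex, and suppose that one of the following holds:*

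(H1) *$A$ and $B$ are relatively compact;*

(H2) *$A=\{f'(x_0)\}$ and $B$ is asymptotically compact.*

*Let $v\in T(S,x_0)$ satisfy $Av\subseteq-\operatorname{cl}C$. Let $\Gamma=\{w\}$ with $w\in T^2(S,x_0,v)$. If $S$ is convex, one may instead take $\Gamma=T^{2,i}(S,x_0,v)$, provided it is nonempty.*

*Then there are $c^*\in C^*\setminus\{0\}$, $M\in\operatorname{cl}A$ and $(\tau,N)\in(\{1\}\times\operatorname{cl}B)\cup(\{0\}\times(B_\infty\setminus\{0\}))$ such that*
$$\langle c^*,Mv\rangle=0,\qquad\lambda_e(c^*N)\ge0,\qquad\langle c^*,\tau Mw+2N(v,v)\rangle\ge0\quad\forall w\in\Gamma. \tag{4.1}$$

*Proof.* Give $Y$ a Euclidean norm and identify it with $Y^*$. Suppose that the conclusion fails.

*Step 1: a finite family of variations.* Let $Q$ be the compact set of all $q=(M,\tau,N,\xi)$ with $M\in\operatorname{cl}A$, $(\tau,N)\in\widehat B$ and $\|\xi\|=1$. Put
$$\Phi(q;w,c,s,k)=\big\langle\xi,\ \tfrac12\tau Mw+N(v,v)+N(k,k)+c+sMv\big\rangle.$$
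Since $Mv\in-\operatorname{cl}C$, each $q\in Q$ falls under one of four cases:

- $\xi\notin C^*$;
- $\langle\xi,Mv\rangle<0$;
- $\lambda_e(\xi N)<0$;
- $\langle\xi,\tau Mw+2N(v,v)\rangle<0$ for some $w\in\Gamma$.

Accordingly, there are $w\in\Gamma$, $c\in\operatorname{ri}C$, $s,\rho\ge0$ and $\eta_q>0$ such that every $L\in\mathcal L$ contains a vector $k$ with $\|k\|^2=\rho$ and $\Phi(q;w,c,s,k)<-2\eta_q$. In the first three cases take a suitable $c$, $s$ or $\rho$ large, respectively, with $\rho=0$ unless the third case is used. In the fourth take $c$ small and $s=\rho=0$.

The function $\Phi$ is continuous in $q$, uniformly for bounded $k$. Compactness gives an open cover $U_1,\dots,U_l$ of $Q$, a number $\eta>0$ and data $(w_i,c_i,s_i,\rho_i)$ such that
$$\forall i,\ \forall L\in\mathcal L,\ \exists k\in L:\quad\|k\|^2=\rho_i,\quad\Phi(q;w_i,c_i,s_i,k)<-\eta\ \ \forall q\in U_i. \tag{4.2}$$

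Let $\Delta$ be the standard simplex of $\mathbb R^l$ and let $\varphi:Q\to\Delta$ be a partition of unity subordinate to the cover. Fix $p^0\in\Delta$. Extend $\varphi$ continuously to $\xi$ in the closed unit ball $\mathbb D$ of $Y$ by
$$\varphi(a,\xi)=\|\xi\|\,\varphi(a,\xi/\|\xi\|)+(1-\|\xi\|)p^0,\qquad a=(M,\tau,N).$$

*Step 2: a simplex of feasible points.* There are $t_n\to0^+$ and $w_{i,n}\to w_i$ with $t_nv+\frac12t_n^2w_{i,n}\in S$. If $\Gamma$ is a singleton, use the same sequence for all $i$. By thickness, after changing $w_{i,n}$ by $o(1)$, these points satisfy (2.2) with subspaces $L_{i,n}$.

For each large $n$, choose $k_1,\dots,k_l$ successively from (4.2), all in $\bigcap_jL_{j,n}$, so that
$$Mk_i=O(t_n^2),\qquad N(k_i,u)=O(t_n^2),\qquad N(u,k_i)=O(t_n^2) \tag{4.3}$$
uniformly for $M\in\operatorname{cl}A$, $(\tau,N)\in\widehat B$ and $u\in\{v,k_1,\dots,k_{i-1}\}$. To do this, take finite $t_n^2$-nets of the two compact sets and require these expressions to vanish on the nets. Since $\dim Y<\infty$, this imposes only finitely many scalar linear conditions on $k_i$.

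For $p\in\Delta$, put
$$x(p)=t_nv+\tfrac12t_n^2\sum_ip_iw_{i,n}+t_n\sum_i\sqrt{p_i}\,k_i.$$
Then $x(p)=O(t_n)$, and $x(p)\in S$ for large $n$ by (2.2). Convexity of $S$ is used here only when $\Gamma$ is not a singleton. All estimates below are uniform in $p$.

For some $\varepsilon_n\to0^+$, each $p$ admits $(M,N)\in A\times B$ with
$$\|f(x(p))-Mx(p)-N(x(p),x(p))\|<\varepsilon_nt_n^2.$$
For fixed $(M,N)$ this inequality is an open condition on $p$, because $f$ is continuous. For fixed $p$ it is a convex condition on $(M,N)$. A partition of unity therefore gives a continuous selection $p\mapsto(M_p,N_p)\in A\times B$ satisfying it.

Put $\tau_p=1/(1+\|N_p\|)$ and $a(p)=(M_p,\tau_p,\tau_pN_p)$. By (4.3),
$$u(p):=\frac{\tau_p}{t_n^2}\big(f(x(p))-t_nM_pv\big)=\sum_ip_i\tau_p\big[\tfrac12M_pw_i+N_p(v,v)+N_p(k_i,k_i)\big]+o(1). \tag{4.4}$$

*Step 3: a fixed point.* Put $c(p)=\sum p_ic_i\in\operatorname{ri}C$, $s(p)=\sum p_is_i$ and
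$$G(p)=u(p)+c(p)+s(p)M_pv.$$
Let $P$ be the metric projection onto $\mathbb D$. By Brouwer's theorem, the mapping
$$(p,\xi)\mapsto\big(\varphi(a(p),\xi),\ P(\xi+G(p))\big)$$
has a fixed point in $\Delta\times\mathbb D$.

Suppose that $\|\xi\|=1$ at this point. Then $\langle\xi,G(p)\rangle\ge0$. But $p_i>0$ only if $(a(p),\xi)\in U_i$, so (4.2) and (4.4) give $\langle\xi,G(p)\rangle\le-\eta+o(1)$. Hence, for large $n$, we have $\|\xi\|<1$ and $G(p)=0$. With $\lambda=t_n/\tau_p$, this reads
$$f(x(p))/t_n=(1-\lambda s(p))M_pv-\lambda c(p). \tag{4.5}$$

*Step 4: the contradiction.* If $\lambda s(p)\le1$, the right side of (4.5) lies in $-\operatorname{cl}C-\operatorname{ri}C\subseteq-\operatorname{ri}C$. Under (H1), $\lambda\to0$, so this applies for large $n$.

Under (H2), write $M=f'(x_0)$. Differentiability and (4.3) give $f(x(p))/t_n\to Mv$, and hence $\lambda(c(p)+s(p)Mv)\to0$.

- If $Mv\notin-\operatorname{ri}C$, then $c(p)+s(p)Mv$ does not vanish on the compact set $\Delta$, since $0\notin\operatorname{ri}C$. So again $\lambda\to0$.
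- If $Mv\in-\operatorname{ri}C$, then the vector (4.5) lies in the linear hull of $C$ and tends to $Mv$. So it eventually lies in $-\operatorname{ri}C$.

In all cases we have feasible points tending to $0$ with values in $-\operatorname{ri}C$, a contradiction. □

**Remark 4.3.** If $\operatorname{int}C\ne\emptyset$, then (4.1) implies
$$\tau Mw+2N(v,v)\notin-\operatorname{int}\operatorname{cone}(C+Mv).$$
This yields the conclusion of part (a) of [1, Theorems 4.1, 4.10]. Under our additional assumptions we gain the inequality $\lambda_e(c^*N)\ge0$ and, for convex $S$, independence of $w\in T^{2,i}$. Cones such as $\mathbb R_+^j\times\{0\}$, which encode equality constraints, are also allowed. Parts (b) of those theorems, which use $T''$, are not strengthened here.

**Example 4.4.** Let $X=H^1(0,1)$, $S=\{x:x\ge0\}$, $x_0=0$, $C=\mathbb R_+$ and $f(x)=\int x-\int(x')^2$. The only critical direction is $v=0$, and the conditions of [1, Theorem 4.1] hold. The set $S$ is thick by Remark 2.8(ii), and the quadratic part of $f$ has $\lambda_e=-1$. Theorem 4.2 with $v=w=0$ shows that $x_0$ is not a local minimizer.

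**Example 4.5.** Let $S=X=\ell^2\times\ell^2$, $x_0=0$, $C=\mathbb R^2_+$ and $\theta(x)=\|x_1\|^2/\|x\|^2$. Take $A=\{0\}$ and let $B$ be the segment of symmetric mappings given by
$$N_s(x,x)=\|x\|^2\big(\theta(x)-s-\tfrac14,\ s-\theta(x)-\tfrac14\big),\qquad 0\le s\le1.$$
Every $L\in\mathcal L$ contains unit vectors with $\theta=s$. Hence $\lambda_e(c^*N_s)<0$ for all $s$ and all $c^*\in C^*\setminus\{0\}$. By Theorem 4.2, $x_0$ is locally weakly efficient for no continuous mapping with this approximation.

On the other hand, $x_0$ is firm efficient of order 2 for the mapping equal to $N_0(x,x)$ where $\theta\ge\frac12$ and to $N_1(x,x)$ elsewhere. So continuity cannot be dropped, and the conditions of [1], which allow discontinuous mappings, cannot detect this obstruction.

We now turn to sufficiency, where $X,Y,S$ and $C$ are unrestricted.

**Theorem 4.6.** *Let $(A,B)$ be a second-order approximation of $f$ at $x_0$ with $B$ asymptotically compact. Assume that*
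$$0\notin y+N[v,\delta] \tag{4.6}$$

(a) *for all nontrivial $(v,\delta,y)\in K^2$ and all $N\in\operatorname{cl}B$;*

(b) *for all nontrivial $(v,\delta,y)\in K''$ and all $N\in B_\infty\setminus\{0\}$.*

*Then $x_0\in\mathrm{LFE}(2,f,S)$. Moreover, (4.6) holds whenever some $c^*\in C^*$ satisfies*
$$\langle c^*,y+N(v,v)\rangle+\delta\lambda_e(c^*N)>0.$$

*Proof.* Suppose that $x_0\notin\mathrm{LFE}(2,f,S)$. Then there are $x_n=t_nh_n\in S$ with $\|h_n\|=1$ and $t_n\to0^+$, and $c_n\in C$, such that $f(x_n)+c_n=o(t_n^2)$. The first-order approximation gives $d(0,Ah_n+C)\to0$. The second-order approximation gives $M_n\in A$ and $N_n\in B$ with
$$y_n+N_n(h_n,h_n)\to0.$$

Pass to a subsequence. Either $N_n\to N\in\operatorname{cl}B$, and we put $\tau_n=1$, or $\tau_n:=1/\|N_n\|\to0$ and $\tau_nN_n\to N\in B_\infty\setminus\{0\}$. In both cases $\tau_ny_n+N(h_n,h_n)\to0$, so $(\tau_ny_n)$ is bounded.

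Any free ultrafilter now produces a nontrivial triple in $K^2$ or $K''$, respectively. By Proposition 2.5, $-y\in N[v,\delta]$, contradicting (4.6). The last assertion follows from (2.1). □

To compare this with [1], we state the hypotheses of its two theorems in a common form.

**Proposition 4.7.** *Let $X=\mathbb R^m$ and let $A$ be relatively compact. Suppose that each unit vector $v\in T(S,x_0)$ with $d(0,Av+C)=0$ admits a closed convex cone $F\supseteq C\cup Av$ such that, for all $M\in\operatorname{cl}A$,*

1. *$N(v,v)\notin-F$ for $N\in B_\infty\setminus\{0\}$;*
2. *$Mw+2N(v,v)\notin-F$ for $w\in T^2(S,x_0,v)\cap v^\perp$ and $N\in\operatorname{cl}B$;*
3. *$Mw+N(v,v)\notin-F$ for $w\in T''(S,x_0,v)\cap v^\perp\setminus\{0\}$ and $N\in B_\infty$.*

*Then (a) and (b) of Theorem 4.6 hold.*

*Proof.* All limits are taken along $\mathcal U$. Here $\delta=0$ and $h_n\to v\neq0$. Suppose that $y+N(v,v)=0$ in (a) or (b), with $\tau_n=1$ in case (a). Rescaling $t_n$, we may assume $\|h_n\|=\|v\|=1$. Since $A$ is bounded, $d(0,Av+C)=0$. Put $M=\lim M_n$ and $w_n=2(h_n-v)/t_n$. Then
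$$\tau_ny_n-\tfrac12\tau_nM_nw_n=\tau_n(t_nM_nv+c_n)/t_n^2\in F. \tag{4.7}$$
Since $\langle w_n,v\rangle=-\frac12\|w_n\|\,\|h_n-v\|$, limits of bounded multiples of $w_n$ are orthogonal to $v$. If $\|w_n\|\to\infty$, then $\lim w_n/\|w_n\|\in T''(S,x_0,v)$, as the choice $r_n=t_n\|w_n\|$ shows.

If $\tau_n\|w_n\|\to\infty$, divide (4.7) by this quantity. We get $Mw\in-F$ for a unit vector $w\in T''(S,x_0,v)\cap v^\perp$, contradicting 3 with $N=0$.

Otherwise $\tau_nw_n\to w$. As $F$ is weakly closed, (4.7) gives $Mw+2N(v,v)\in-F$. In case (a) this contradicts 2. In case (b) it contradicts 1 if $w=0$, and 3 if $w\ne0$. □

Theorem 4.7 of [1] corresponds to $A=\{f'(x_0)\}$ and $F=\operatorname{cl}\operatorname{cone}(C+f'(x_0)v)$. Theorem 4.13 of [1] corresponds to $F=\operatorname{cl}C$. Their pointwise compact versions are also covered, since pointwise and norm convergence agree when $X=\mathbb R^m$. The improvement is strict even there: for $f(x)=\|x\|^2$ on $S=\mathbb R^2$, hypothesis 3 fails while Theorem 4.6 applies.

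**Example 4.8.** Let $X=L^1(0,1)$, let $S$ be the set of indicator functions, and take $x_0=0$ and $C=\mathbb R_+$. Put $\ell(x)=\int\omega x(\omega)\,d\omega$, $m(x)=\int x$ and
$$f(x)=\gamma(x)\ell(x)-\beta(x)m(x)^2,$$
where $\gamma:X\to[1,2]$ and $\beta:X\to[0,b]$ are arbitrary. Take $A=[1,2]\ell$ and $B=-[0,b]\,m\otimes m$. All essential ranges equal $\{0\}$.

On $S$ we have $m(x)=\|x\|$ and $\ell(x)\ge\frac12\|x\|^2$. So every nontrivial triple of $K^2$ satisfies $y\ge\frac12\langle v,m\rangle^2>0$. Theorem 4.6 gives $x_0\in\mathrm{LFE}(2,f,S)$ whenever $b<\frac12$.

If $\gamma\equiv1$ and $\beta\equiv b>\frac12$, then $f(1_{(0,\varepsilon)})<0$ for all $\varepsilon\in(0,1)$. Yet $T(S,x_0)=\{0\}$, so the hypotheses of [1, Theorems 4.7, 4.13] other than $X=\mathbb R^m$ hold vacuously.

**Remark 4.9.** Pointwise compactness of $B$ is not enough in infinite dimensions. On $S=\ell^2$, let $N_i(x,x)=\|x\|^2-(1-1/i)x_i^2$ and $f(x)=\min_iN_i(x,x)$. The set $B=\{N_i\}$ is pointwise relatively compact, and every form in its pointwise closure is coercive. However, $f(te_i)=t^2/i$, so $0\notin\mathrm{LFE}(2,f,S)$.

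### 4(b). Differentiable case

In this subsection $\dim Y<\infty$, and $(\{M\},B)$ is a second-order approximation of $f$ at $x_0$ with $B$ compact. The *modulus* of firm efficiency is
$$\mu=\liminf_{x\to x_0,\ x\in S\setminus\{x_0\}}\frac{d(f(x)-f(x_0),-C)}{\|x-x_0\|^2}.$$
We shall use that $d(\cdot,-C)$ is sublinear and does not decrease when an element of $C$ is added.

**Theorem 4.10.** *If $\mu>0$, then each nontrivial $(v,\delta,y)\in K^2$ admits $N\in B$ and $z\in N[v,\delta]$ with $y+z\notin-\operatorname{cl}C$. In particular, if $B=\{N\}$ and $W(N)$ has at most one point, then condition (a) of Theorem 4.6 is necessary and sufficient for $x_0\in\mathrm{LFE}(2,f,S)$, for arbitrary $X$ and $S$.*

*Proof.* Choose $N_n\in B$ with
$$(f(t_nh_n)+c_n)/t_n^2=y_n+N_n(h_n,h_n)+o(1),$$
and put $N=\lim_{\mathcal U}N_n$. By Proposition 2.5, the right side tends to $y+z$ with $z\in N[v,\delta]$. For $0<\alpha<\mu$ we obtain $d(y+z,-C)\ge\alpha\lim_{\mathcal U}\|h_n\|^2>0$. In the particular case, $N[v,\delta]=\{z\}$, and sufficiency is Theorem 4.6. □

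The particular case includes Hilbert space problems in which each component of $N$ is a compact form plus a multiple, of either sign, of the inner product.

For general $N$, put $K(v)=\{y:(v,0,y)\in K^2\}$. We use the following analogue of the Mosco regularity of [11]:
$$(v,\delta,y)\in K^2\ \Longrightarrow\ y\in K(v). \tag{R}$$
In a Hilbert space, (R) holds in each of two situations.

(α) *$S+L=S$ for some $L\in\mathcal L$.* Shrink $L$ so that $L\subseteq\ker M$, and let $P$ be the orthogonal projection onto $L^\perp$. Replacing $h_n$ by $v+P(h_n-v)$ preserves feasibility and $y_n$, and makes the variance zero.

(β) *$S-x_0$ is a closed convex cone.* Put $G=\operatorname{cl}(M(S-x_0)+C)$. Every triple in $K^2$ has $v\in S-x_0$, $Mv\in-\operatorname{cl}C$ and $y\in G$. Conversely, for such $v$ and $y$, write $y=\lim(Mu_n+b_n)$ with $u_n\in S-x_0$ and $b_n\in C$. Choose $t_n\to0^+$ with $t_nu_n\to0$, and $c_n'\in C$ with $c_n'+Mv=o(t_n)$. Then $h_n=v+t_nu_n$ and $c_n=t_nc_n'+t_n^2b_n$ show that $y\in K(v)$. Thus $K(v)=G$ for these $v$.

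**Theorem 4.11.** *Let $X$ be a Hilbert space. For $N\in B$, $y\in K(v)$ and $\alpha>0$, consider the rule*
$$\exists c^*\in C^*:\quad\|c^*\|\le1,\quad\lambda_e(c^*N)\ge\alpha,\quad\langle c^*,y+N(v,v)\rangle\ge\alpha\|v\|^2. \tag{4.8}$$

(i) *Let $S$ be thick at $x_0$, $B$ convex, $f$ continuous near $x_0$, and $\mu\ge\alpha$. Then, for all $v$ and $y\in K(v)$, rule (4.8) holds for some $N\in B$.*

(ii) *Let (R) hold. If (4.8) holds for all $v$, $y\in K(v)$ and $N\in B$, then $\mu\ge\alpha$. If it holds with $\alpha>0$ depending on $(v,y,N)$, then $\mu>0$.*

*Proof.* (i) We first show that some $N\in B$ satisfies
$$d(y+N(v,v)+e,-C)\ge\alpha(\|v\|^2+\delta)\qquad\forall\delta\ge0,\ e\in\delta W(N). \tag{4.9}$$
Suppose not. Compactness gives an open cover $U_1,\dots,U_l$ of $B$ and numbers $\eta>0$, $\delta_i\ge0$ with the following property. For each $i$, every $L\in\mathcal L$ contains $k$ with $\|k\|^2=\delta_i$ and
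$$d(y+N(v,v)+N(k,k),-C)<\alpha(\|v\|^2+\delta_i)-\eta\qquad\forall N\in U_i. \tag{4.10}$$
Let $\varphi:B\to\Delta$ be a subordinate partition of unity.

Take sequences generating $y$. Passing to a subsequence, we have $h_n\to v$ and $y_n\to y$ in norm. After changing $h_n$ by $o(t_n)$, the point $t_nh_n$ satisfies (2.2) with some $L_n$.

As in Step 2 of Theorem 4.2, choose $k_i\in L_n\cap\ker M$ satisfying (4.10) and the bilinear estimates (4.3) for $N\in B$. Require also that they be orthogonal to $v$ and to each other. Put
$$x(p)=t_n\Big(h_n+\sum_i\sqrt{p_i}\,k_i\Big)\in S.$$
The same step gives a continuous selection $p\mapsto N_p\in B$ such that, uniformly in $p$,
$$\frac{f(x(p))+c_n}{t_n^2}=\sum_ip_i\big[y+N_p(v,v)+N_p(k_i,k_i)\big]+o(1).$$
Also $\|x(p)\|^2/t_n^2=\sum_ip_i(\|v\|^2+\delta_i)+o(1)$. At a Brouwer fixed point $p=\varphi(N_p)$, (4.10) gives
$$d(f(x(p)),-C)\le\alpha\|x(p)\|^2-\eta t_n^2+o(t_n^2).$$
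Since $x(p)=O(t_n)$, this contradicts $\mu\ge\alpha$. So (4.9) holds for some $N$.

Now $d(z,-C)$ is the maximum of $\langle c^*,z\rangle$ over the compact convex set $\{c^*\in C^*:\|c^*\|\le1\}$. The pairs $(\delta,e)$ in (4.9) form a convex set, by Proposition 2.6. The function
$$\langle c^*,y+N(v,v)+e\rangle-\alpha(\|v\|^2+\delta)$$
is continuous and affine in each of $c^*$ and $(\delta,e)$. By the minimax theorem, one $c^*$ makes it nonnegative for all $(\delta,e)$. Taking $\delta=0$, and then $\delta\to\infty$, gives (4.8) by (2.1).

(ii) We may assume $\mu<\infty$. Take $t_nh_n\in S$ with $\|h_n\|=1$ and $t_n\to0^+$, and $c_n\in C$, such that $\|f(t_nh_n)+c_n\|/t_n^2\to\mu$. As in Theorem 4.6, we obtain $(v,\delta,y)\in K^2$, $N\in B$ and $e\in\delta W(N)$ with
$$\|v\|^2+\delta=1,\qquad\|y+N(v,v)+e\|=\mu.$$
By (R), $y\in K(v)$. Applying the multiplier from (4.8) gives $\mu\ge\alpha\|v\|^2+\alpha\delta=\alpha$. Both assertions follow. □

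**Corollary 4.12.** *Let $X$ be a Hilbert space, $B=\{N\}$ and $S$ thick at $x_0$.*

(i) *Assume (R). Then $x_0\in\mathrm{LFE}(2,f,S)$ if and only if, for all $v$ and $y\in K(v)$, some $c^*\in C^*$ satisfies*
$$\lambda_e(c^*N)>0,\qquad\langle c^*,y+N(v,v)\rangle\ge0,$$
*with the last inequality strict when $v\ne0$. In that case $\mu$ is the supremum of the $\alpha$ for which (4.8) holds for all $v$ and $y\in K(v)$.*

(ii) *Assume that $S-x_0$ is a closed convex cone, and put*
$$\Lambda=\{c^*\in C^*:\ c^*M\ge0\text{ on }S-x_0,\ \lambda_e(c^*N)>0\}.$$
*Then $x_0\in\mathrm{LFE}(2,f,S)$ if and only if $\Lambda\ne\emptyset$ and each nonzero $v\in S-x_0$ with $Mv\in-\operatorname{cl}C$ admits $c^*\in\Lambda$ with $\langle c^*,N(v,v)\rangle>0$.*

*Proof.* Replacing $f$ by the continuous mapping $x\mapsto Mx+N(x,x)$ does not change $\mu$. So (i) follows from Theorem 4.11.

In (ii), sufficiency follows from (i) and (β). For necessity, take $0<\alpha\le\mu$ and any $v\in S-x_0$ with $Mv\in-\operatorname{cl}C$, including $v=0$. Then (4.9) holds for all $y$ in the convex cone $G$. Apply the minimax argument to $(y,\delta,e)$ jointly. The resulting $c^*$ is bounded below on $G$, hence nonnegative on $G$, and so belongs to $\Lambda$. Taking $y=0$ completes the proof. □

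It follows that Theorem 4.6(a) cannot be weakened when $X$ is Hilbert, $S$ is thick and (R) holds. It is then equivalent to firm efficiency of order 2 for every mapping admitting $(\{M\},B)$. To see necessity, apply Corollary 4.12(i) to $x\mapsto Mx+N(x,x)$ for each $N\in B$.

The Hilbert structure is essentially forced in Corollary 4.12. The next statement is a vector counterpart of a known property of Legendre forms [18].

**Proposition 4.13.** *Let $X$ be a normed space, $B=\{N\}$, $S$ thick at $x_0$ and $\mu>0$. Then $X$ has an equivalent inner product norm.*

*Proof.* Assume $\dim X=\infty$ and let $e\in W(N)$. Take $t_n\to0^+$ and points $x_n'=o(t_n^2)$ satisfying (2.2) with subspaces $L_n$. Choose unit vectors $k_n\in L_n\cap\ker M$ with $N(k_n,k_n)\to e$. The points $x_n'+t_nk_n$ are eventually feasible, and $f(x_n'+t_nk_n)/t_n^2\to e$. Hence $e\notin-\operatorname{cl}C$.

By Proposition 2.6, the compact convex hull of $W(N)$ also misses $-\operatorname{cl}C$. Separation and (2.1) give $c^*$ with $\lambda_e(c^*N)>0$. So $c^*N$ defines an equivalent inner product norm on some $L\in\mathcal L$, and $X$ is the direct sum of $L$ and a finite-dimensional space. □

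The last example shows a feature of the vector case: the same multiplier must give both the Legendre property and positivity in the critical direction.

**Example 4.14.** Let $S=X=\mathbb R\times\ell^2$, $x_0=0$, $C=\mathbb R^2_+$ and
$$f(s,u)=\Big(\|u\|^2-s^2,\ \ s^2-\|u\|^2+\sum_iu_i^2/i\Big).$$
The first component is a Legendre form, and at every nonzero point some component is positive. However, $\lambda_e(c^*N)=c_1^*-c_2^*$, while $\langle c^*,N(v,v)\rangle=c_2^*-c_1^*$ for $v=(1,0)$. Corollary 4.12(ii) gives $x_0\notin\mathrm{LFE}(2,f,S)$. Indeed, $f(t,te_i)=(0,t^2/i)$.
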